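# Exact Limits of Throughput and Availability for Large Real-Valued Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A resource of capacity $\kappa$ serves independent, heterogeneous demands of at most one unit each. Ganesh, Hartline, Sinha and vonAllmen (2024) bounded its throughput from below in terms of its availability $\alpha$, and conjectured that Poisson demand is the worst case. This paper shows that the conjecture fails at every non-integer $\kappa>1$. It then determines the exact worst case for real $\kappa$ whenever $\alpha\ge\alpha_0>0$ and $\kappa\ge C\ln(e/(1-\alpha))$, where $C$ is a non-explicit constant that depends only on $\alpha_0$.

Two distributions compete. One is Poisson demand plus a fixed demand equal to the fractional part of $\kappa$. The other is Poisson demand whose requests are shrunk so that $\lfloor\kappa\rfloor+1$ of them exactly fill the supply. For large supply, the worst case switches from the first to the second at fractional part $1/2$. The logarithmic condition on $\kappa$ cannot be improved beyond its constant, because a third distribution can be worse than both when the condition fails. In the same range, the result sharpens the tradeoff between welfare and availability for posted prices.

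## 1 Introduction

The *Soup Kitchen Problem* of Ganesh et al. (2024) can be put as follows.

> A pot holds $\kappa$ servings of soup, and $\kappa$ need not be a whole number. Each diner independently wants a random amount, never more than one serving. If some soup is left over with probability $\alpha$, how small can the expected fraction $\tau$ that is eaten be?

For total demand $D$, the availability is $\alpha=\Pr(D<\kappa)$ and the throughput is $\tau=\mathbb E\min(D/\kappa,1)$. It is convenient to work with the *waste*
$$W=\kappa(1-\tau)=\mathbb E(\kappa-D)_+ .$$
Ganesh et al. give a generator of upper bounds on waste. A gap separates their best bound from the waste of Poisson demand, and they ask for it to be closed.

This paper closes the gap for large supply. The answer depends on the fractional part of the supply. An adversary wants demand to vary as much as possible, which calls for many rare, full-sized requests. The adversary also wants demand to land exactly on $\kappa$, since then the pot runs out with no demand to spare. At a fractional supply these two aims conflict.

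### Results

Write $\kappa=k+\theta$ with $k=\lfloor\kappa\rfloor$, and let $Y$ be a Poisson variable. Let $\Psi_j(\alpha)$ be the waste of Poisson demand that has availability $\alpha$ at the integer supply $j$. There are two simple ways to make demand land on $\kappa$.

- **Shifted Poisson demand**, $\theta+Y$, has waste $\Psi_k(\alpha)$.
- **Scaled Poisson demand**, $\frac{\kappa}{k+1}Y$, has waste $\frac{\kappa}{k+1}\Psi_{k+1}(\alpha)$.

Define
$$\Psi^*_\kappa(\alpha)=\max\Big\{\Psi_k(\alpha),\ \frac{\kappa}{k+1}\Psi_{k+1}(\alpha)\Big\}.$$
The main theorem says that nothing is worse.

**Theorem 2.** *For every $\alpha_0\in(0,1)$ there is a constant $C(\alpha_0)$ with the following property. Let $\alpha_0\le\alpha<1$, and let $\kappa\ge C(\alpha_0)\ln(e/(1-\alpha))$ be real. Over all finite collections of independent demands in $[0,1]$ with availability at most $\alpha$, the infimum of the throughput is exactly $1-\Psi^*_\kappa(\alpha)/\kappa$.*

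The formula has no error term, and the unavailability $1-\alpha$ may be exponentially small in the supply. Theorem 4 shows that this range is the right one up to a constant in the exponent. The proof argues by contradiction along a sequence of instances, so it gives no numerical value for $C(\alpha_0)$.

### Characterization of Throughput versus Availability

Ganesh et al. conjecture that for any independent up-to-unit demands, some Poisson demand has availability and throughput that are both no larger. At integer supplies in its range, Theorem 2 agrees with the conjecture. At every non-integer supply above $1$ the conjecture is false (Theorem 1). For example, at $\kappa=3/2$ and $\alpha=1/2$, Poisson demand has throughput $0.709$ and scaled Poisson demand has throughput $0.657$.

The true tradeoff does not interpolate smoothly between integers. For large $k$, the worst-case waste is *constant* as the supply grows from $k$ to about $k+1/2$. All of its growth occurs in the rest of the interval (Corollary 3).

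Theorem 2 also measures how far the generator can be improved. Fix $\alpha=\Phi(z)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. With no limit on the number of diners, the generator's best bound is $1-\alpha\le\inf_{\beta<\kappa}\mathbb E(Y-\beta)_+/(\kappa-\beta)$, where $Y$ has mean $\kappa\tau$. This holds exactly when the top $1-\alpha$ fraction of $Y$ has mean at least $\kappa$. By the central limit theorem, as $\kappa\to\infty$,
$$\text{the generator allows } W\sim\frac{\varphi(z)}{1-\alpha}\sqrt\kappa,\qquad\text{whereas}\qquad \Psi^*_\kappa(\alpha)\sim(\varphi(z)+z\alpha)\sqrt\kappa .$$
At $\alpha=1/2$, the waste bound can be improved by a factor of two and no more.

### Applications

The supply $\kappa$ is a capacity divided by the size of the largest request, so there is usually no reason for it to be an integer. Section 3 applies Theorem 2 to posted prices for a divisible good. That application needs the unavailability to shrink as the supply grows. Section 4 discusses block space.

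### Related Work

Chawla, Devanur and Lykouris (2023) showed that Poisson demand is the worst case when every demand is $0$ or $1$. They used this to improve the static-price prophet inequality of Hajiaghayi, Kleinberg and Sandholm (2007), and Jiang, Ma and Zhang (2023) proved the resulting ratio optimal. One step of our proof is a quantitative form of this unit-demand theorem.

Classical tail bounds for bounded sums fix the mean and not the throughput. Those obtained from convex comparison (Hoeffding, 1963; Bentkus, 2004) lose at least a constant factor in general. Exact solutions of related fixed-mean problems include the bound of Dance (2012) at threshold one, where two extremal families also compete, and the proof of Samuels' conjecture by Ling (2026). Meester (2008) studies identically distributed summands.

We use several standard tools: the reduction to two-point variables (Hoeffding, 1955), Fourier analysis of lattice effects (Esseen, 1945), and exponential tilting (Bahadur and Ranga Rao, 1960). The last step conditions on the number of large requests, as in rejective sampling (Hájek, 1964), and uses the variance formula of Yates and Grundy (1953).

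## 2 The Soup Kitchen Problem

### 2.1 Model

The demands $D_1,\dots,D_N\in[0,1]$ are independent, $N$ is arbitrary, and $D=\sum_iD_i$. For a Poisson variable $Y_\lambda$ with mean $\lambda$, put
$$f_j(\lambda)=\Pr(Y_\lambda=j),\qquad F_j(\lambda)=\Pr(Y_\lambda<j),\qquad W_j(\lambda)=\mathbb E(j-Y_\lambda)_+ .$$
For $j\ge1$, the curve $\Psi_j$ is defined by $\Psi_j(F_j(\lambda))=W_j(\lambda)$.

In every example below, a Poisson variable stands for binomial variables with many trials. Their success probability is tuned to preserve the availability, and their waste converges to that of the example. In particular, waste $\Psi^*_\kappa(\alpha)$ is approached by finite instances for all $\kappa\ge1$ and $\alpha\in(0,1)$.

### 2.2 Limits of Throughput and Availability

**Theorem 1.** *Let $\kappa>1$ be a non-integer and let $\alpha\in(0,1)$. There are independent up-to-unit demands with availability $\alpha$ whose throughput is strictly below that of every Poisson demand with availability at most $\alpha$.*

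*Proof.* Choose $\lambda$ with $F_{k+1}(\lambda)=\alpha$. Among Poisson demands with availability at most $\alpha$, the demand $Y_\lambda$ has the largest waste, namely $\Psi_{k+1}(\alpha)-(1-\theta)\alpha$. The waste of scaled Poisson demand exceeds this by
$$(1-\theta)\Big(\alpha-\frac{\Psi_{k+1}(\alpha)}{k+1}\Big)=\frac{1-\theta}{k+1}\,\mathbb E[Y_\lambda;\,Y_\lambda\le k]>0.\qquad\blacksquare$$

**Theorem 2 (restated).** *If $\alpha_0\le\alpha<1$ and $\kappa\ge C(\alpha_0)\ln(e/(1-\alpha))$, then independent up-to-unit demands with availability at most $\alpha$ have waste at most $\Psi^*_\kappa(\alpha)$. This bound is best possible.*

**Corollary 3.** *If $\alpha\ge\alpha_0$ and $\kappa/\ln(e/(1-\alpha))\to\infty$, then*
$$\frac{\kappa}{k+1}\Psi_{k+1}(\alpha)-\Psi_k(\alpha)=\Big(\theta-\frac12+o(1)\Big)\frac{\Psi_k(\alpha)}{k}.$$
*So shifted Poisson demand is the worst case for $\theta<1/2-o(1)$, and scaled Poisson demand is the worst case for $\theta>1/2+o(1)$.*

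**Theorem 4.** *There is an absolute constant $C'$ with the following property. If $\kappa=k+1/10$ with $k\ge1$, and $\ln(1/(1-\alpha))\ge C'\kappa$, then some independent up-to-unit demands have availability $\alpha$ and waste greater than $\Psi^*_\kappa(\alpha)$.*

The example for Theorem 4 is Poisson demand plus one diner who only occasionally demands $\theta$.

### 2.3 Analysis of Throughput and Availability

We begin with two facts about the Poisson curves. Part (b) and Theorem 2 give Corollary 3 at once.

**Lemma 1.**

(a) *Each $\Psi_j$ is increasing and convex, $\Psi_j'(F_j(\lambda))=F_j(\lambda)/f_{j-1}(\lambda)$, and $\Psi_j\le\Psi_{j+1}$. For every Poisson variable $Y$ and real $u\in[1,j]$,*
$$\mathbb E(u-Y)_+\le\Psi_j\big(\mathbb E\min(1,(u-Y)_+)\big).$$

(b) *If $j\to\infty$, $\alpha$ is bounded away from $0$, and $\ln(1/(1-\alpha))=o(j)$, then*
$$\Psi_{j+1}(\alpha)-\Psi_j(\alpha)=\big(\tfrac12+o(1)\big)\Psi_j(\alpha)/j .$$

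*Proof.* We have $W_j'=-F_j$ and $F_j'=-f_{j-1}$, which gives the slope. The curve $\Psi_1$ is linear, and a second differentiation gives
$$\Psi_{j+1}''(F_{j+1}(\lambda))=\frac{\lambda f_j+(j-\lambda)F_{j+1}}{\lambda f_j^2}=\frac{W_j(\lambda)}{\lambda f_j(\lambda)^2}>0 .$$
Since $W_{j+1}-W_j=F_{j+1}$, the tangent to $\Psi_{j+1}$ at $F_{j+1}(\lambda)$ passes through $(F_j(\lambda),W_j(\lambda))$. Hence $\Psi_j\le\Psi_{j+1}$. For $u\in[i,i+1]$, the pair $(\mathbb E\min(1,(u-Y)_+),\,\mathbb E(u-Y)_+)$ is a convex combination of $(F_i,W_i)$ and $(F_{i+1},W_{i+1})$. It therefore lies on a tangent to $\Psi_{i+1}$. This proves (a).

For (b), choose $\lambda$ with $F_j(\lambda)=\alpha$. Then $\lambda\sim j$ and $W_j(\lambda)\to\infty$. By the tangent property and Taylor's theorem, the difference equals $\frac12f_j(\lambda)^2\,\Psi''_{j+1}(F_{j+1}(\lambda'))$ for some $\lambda'$ with $F_{j+1}(\lambda')\in[\alpha,\alpha+f_j(\lambda)]$. A bounded change in $\lambda$ multiplies $f_j$ and $W_j$ by $1+o(1)$. So $\lambda'=\lambda+O(1)$, and the claim follows. $\blacksquare$

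*Proof sketch of Theorem 2.* Take a sequence of counterexamples in which every demand has at most two values.

1. Large waste forces the variance of $D$ to be nearly equal to its mean.
2. A smoothed form of availability obeys the Poisson bound up to a small error. So $D$ has almost no mass in the unit interval just below $\kappa$, which forces it to lie close to a lattice.
3. Demands whose two values differ by an intermediate amount are then rarely active. Removing their randomness leaves a counterexample.
4. What remains is a multiple of a count, plus a small residual. We compare it with an instance whose residual is zero. Every error in this comparison is a small fraction of a loss that the instance incurs, so the comparison yields an exact inequality.

Appendix A contains the full proof, and Appendix B proves Theorem 4.

## 3 Multi-Unit Posted-Price Mechanisms

### 3.1 Model

We use the model of Ganesh et al. (2024, Section 3). A seller offers $K=\kappa+1$ units of a divisible good at a fixed per-unit price. Buyers have independent value functions on $[0,1]$ and arrive in adversarial order. Let $D_i$ be what buyer $i$ would buy from an unlimited stock, and let
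$$\delta=\Pr(D-D_i>\kappa\text{ for some }i).$$
Write APX for the expected welfare of the price and OPT for the expected offline optimum. Their Proposition 4 states that $\mathrm{APX}/\mathrm{OPT}\ge\min(\kappa\tau/K,\,1-\delta)$, where $\tau$ is the throughput of $D$ at supply $\kappa$.

### 3.2 Results

**Proposition 5.** *If $0<\delta\le1/2$ and $\kappa\ge C(1/2)\ln(e/\delta)$, then*
$$\frac{\mathrm{APX}}{\mathrm{OPT}}\ge\min\Big(\frac{\kappa-\Psi^*_\kappa(1-\delta)}{K},\ 1-\delta\Big).$$
*The first term cannot be increased by more than $\delta/K$.*

*Proof.* We have $\Pr(D<\kappa)\le1-\delta$, so Theorem 2 gives the bound.

For the second claim, post the price $1$. Take a finite instance $D$ with availability $1-\delta$ that approximates the worse of the two examples, and add one fixed demand of size $\varepsilon$. A buyer with demand $x$ has value $(1+\varepsilon)x$ for receiving at least $x$, and value zero otherwise. Also add $\lceil K\rceil$ buyers with value $1-\varepsilon$ per unit, who buy nothing.

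For small $\varepsilon$, the unavailability is $\Pr(D+\varepsilon>\kappa)=\delta$. Sales are at most $\min(D,\kappa)+\varepsilon+\mathbf 1\{D\ge\kappa\}$, while $\mathrm{OPT}\ge(1-\varepsilon)K$. Let $\varepsilon\to0$. $\blacksquare$

The range includes $\delta$ of order $\sqrt{\ln K/K}$, where the two terms balance, for all large $K$.

## 4 Transaction fee mechanism design

For a blockchain, $\kappa$ is the block capacity divided by the largest transaction size. By Theorem 1, a designer cannot treat the Poisson curve at a fractional $\kappa$ as a guarantee. For fixed $\alpha$ and large non-integer $\kappa$, it overstates the guaranteed usage by $(1-\theta)\alpha+o(1)$ maximum-size transactions per block. Within its range, Theorem 2 gives the correct replacement, which requires only two Poisson calculations. Because $C(\alpha_0)$ is not explicit, we make no numerical claim for the parameters of any existing chain.

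## 5 Conclusions and future work

When availability is bounded away from zero and supply is at least a large constant times $\ln(e/(1-\alpha))$, the worst case is shifted or scaled Poisson demand. We have not determined the tradeoff outside this range. It is natural to ask whether scaled Poisson demand and the family $Y+\theta B$, with $B$ Bernoulli, together give the worst case for every $\kappa$ and $\alpha$. An explicit value of $C(\alpha_0)$ would also be useful.

## A Proof of Theorem 2

### A.1 Setup

Only the upper bound on waste remains to be proved. Deleting each demand independently with a common probability raises the availability continuously to $1$ and never lowers the waste. So we may assume that the availability is exactly $\alpha$.

If the theorem fails, there is a sequence of instances with
$$\alpha\ge\alpha_0,\qquad \delta:=1-\alpha,\qquad \ln(e/\delta)=o(\kappa),\qquad W>\Psi^*_\kappa(\alpha).$$
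All limits refer to this sequence, and we pass to subsequences freely. The constants $c,C>0$ and those in $O(\cdot)$ do not depend on the parameter $\eta$ introduced in Step 3.

With the other demands fixed, $(\alpha,W)$ is linear in the law of $D_i$. By Carathéodory's theorem, this law can be replaced by one on three points. Moving along the line that fixes $\alpha$ then removes a point without lowering $W$. So we may assume
$$D=d+\sum_ix_iB_i,\qquad d\ge0,\quad 0<x_i\le1,$$
where the $B_i$ are independent Bernoulli variables with means $p_i\in(0,1)$. Put $v_i=p_i(1-p_i)$, $\mu=\mathbb ED$ and $\sigma^2=\operatorname{Var}D$. Then
$$\Delta:=\mu-\sigma^2=d+\sum_ip_ix_i(1-x_i)+\sum_ip_i^2x_i^2.\tag{1}$$

Define $\lambda$ by $F_k(\lambda)=\alpha$. The hypotheses give $\lambda\sim\kappa$ and $\lambda\le\kappa+O(\sqrt\kappa)$. Set
$$t_0=\ln(\kappa/\lambda),\qquad t=\max(t_0,\kappa^{-1/2}),\qquad h=f_k(\lambda).$$
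Then $t\to0$, $|t_0|=O(t)$ and $h=O(t)$. We may assume that one of two regimes holds.

- *Central regime:* $t_0\sqrt\kappa\to z\in\mathbb R$. Then $\alpha\to\Phi(z)$ and $h\sqrt\kappa\to\varphi(z)$.
- *Tail regime:* $t_0\sqrt\kappa\to\infty$. Then $t=t_0$, and summing the Poisson tail gives $\delta\sim h/t$.

In both regimes $h=o(\delta)$. Stirling's formula and the identity $W_k(\lambda)=(k-\lambda)\alpha+kh$ give
$$h\sim\frac{e^{\lambda(e^{t_0}-1)-t_0\kappa}}{\sqrt{2\pi\kappa}},\qquad \Psi_k(\alpha)=\kappa\,(h+\alpha t_0+o(t))\asymp\kappa t.\tag{2}$$
Changing $\lambda$ by $O(1)$ multiplies $f_{k-1}$ and $f_k$ by $1+o(1)$. So Lemma 1(a) gives
$$\Psi_k'(\alpha')\sim\Psi_{k+1}'(\alpha')\sim\alpha/h\qquad\text{whenever }\alpha'=\alpha+O(h).\tag{3}$$
The same estimate holds for every subgradient of the convex function $\Psi^*_\kappa$ at such an $\alpha'$.

### A.2 Local estimates

In this subsection, $X$ is a sum of independent variables in $[0,1]$, each with at most two values, and possibly of one further independent Poisson variable. Put $\Lambda_X(w)=\ln\mathbb Ee^{wX}$ and $\Delta_X=\mathbb EX-\operatorname{Var}X$. For complex $w$ in a fixed small disc about $0$,
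$$\Lambda_X(w)=(e^w-1)\mathbb EX-\Delta_X\big(w^2/2+O(|w|^3)\big),\qquad \Lambda_X'(w)=e^w\mathbb EX+O(\Delta_X|w|).\tag{4}$$
To see this, let $U\in[0,1]$ have mean $m$, so that $m-\operatorname{Var}U=\mathbb EU(1-U)+m^2$. We have
$$e^{wU}-1=U(e^w-1)-U(1-U)\big(w^2/2+O(|w|^3)\big).$$
Apply $\ln(1+y)=y-y^2/2+O(|y|^3)$ at $y=\mathbb Ee^{wU}-1=mw(1+O(|w|))$, and sum over the summands. Cauchy's estimate gives the derivative.

*Tilting* by $t'$ means reweighting by $e^{t'X-\Lambda_X(t')}$. We mark tilted quantities with a tilde. Tilting preserves independence, and $\tilde v_i=(1+O(|t'|))v_i$. The tilted characteristic function $\chi$ satisfies
$$|\chi(\omega)|\le e^{-G(\omega)},\qquad G(\omega)=\sum_i\tilde v_i(1-\cos\omega x_i).$$
A Poisson summand contributes a term with $x_i=1$ and $\tilde v_i$ equal to its tilted mean.

Let $T(x)=(1-|x|)_+$. Its Fourier transform $\hat T(\omega)=(2\sin(\omega/2)/\omega)^2$ vanishes at the nonzero multiples of $2\pi$.

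**Lemma 2.** *Suppose that $\mathbb EX\sim\kappa$, $\Delta_X=o(\kappa)$ and $t'\to0$. Let $\omega_j$ minimize $G$ on $[2\pi j-1,2\pi j+1]$. Then $\omega_j\to2\pi j$ for each $j$, and $G(\omega)\ge c\kappa\omega^2$ for $|\omega|\le1$. For every fixed continuous $m\ge0$ with $m(\omega)=O(1/(1+\omega^2))$,*
$$\sqrt{\frac{\kappa}{2\pi}}\int m\,e^{-G}\,d\omega=\sum_jm(2\pi j)e^{-G(\omega_j)}+o(1).\tag{5}$$
*In particular, $\tilde{\mathbb E}\,T(X-y)\le(1+o(1))/\sqrt{2\pi\kappa}$ uniformly in $y$.*

*Proof.* We have $\sum\tilde v_ix_i^2\sim\kappa$. By (1), $\sum\tilde v_ix_i^2(1-x_i)=o(\kappa)$. So $G''(\omega)=\kappa(\cos\omega+o(1))$ uniformly on compact sets, and $G(0)=G'(0)=0$. This gives the first two claims. Laplace's method then evaluates the integral in (5) over any compact set.

It remains to bound the contribution of large $|\omega|$. Let $\Theta=\sum_{x_i>1/2}\tilde v_i$, so that $\Theta\ge(1-o(1))\kappa$. By Jensen's inequality,
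$$e^{-G(\omega)}\le\sum_{x_i>1/2}\frac{\tilde v_i}{\Theta}\,e^{-\Theta(1-\cos\omega x_i)} .$$
Thus $e^{-G}$ has integral $O(\kappa^{-1/2})$ over every unit interval, uniformly. The decay of $m$ now gives (5). The last claim follows by Fourier inversion with $m=\hat T$. $\blacksquare$

Call a pair $(X,u)$ *balanced* if
$$u=\kappa+o(t^{-2}),\qquad u-\mathbb EX=\kappa-\lambda+o(t^{-1}),\qquad\Delta_X=o(t^{-2}).$$
Since $t^{-2}\le\kappa$, Lemma 2 applies to balanced pairs. Balance is preserved by bounded changes to $u$, to the mean and to the variance.

**Lemma 3.** *Let $(X,u)$ be balanced, and tilt by $t_0$. Then*
$$e^{\Lambda_X(t_0)-t_0u}\sim h\sqrt{2\pi\kappa},\qquad\tilde{\mathbb E}X=u+o(t^{-1}),\qquad\mathbb E\,T(X-u)\sim h,$$
*and $\Pr(|X-u-y|\le1/2)\le Che^{|t_0y|}$ for all real $y$. If $X$ is a sum of Bernoulli and Poisson variables and $u$ is an integer, then*
$$\Pr(X=u)\sim h,\qquad\frac{\Pr(X=u-1)}{\Pr(X=u)}=1+t_0+o(t).\tag{6}$$

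*Proof.* The first two claims follow from (2) and (4). Under the tilt, $(X-u)/\sqrt\kappa$ is asymptotically standard normal. We have
$$\tilde{\mathbb E}\,T(X-u)=\frac1{2\pi}\int\hat T(\omega)\chi(\omega)e^{-i\omega u}\,d\omega .$$
By (5), the range $|\omega|>1$ contributes $o(\kappa^{-1/2})$. On $|\omega|\le1$, rescale by $\sqrt\kappa$ and use dominated convergence. This gives $\tilde{\mathbb E}\,T(X-u)\sim1/\sqrt{2\pi\kappa}$. Undoing the tilt gives the third claim and the first part of (6). The uniform bound follows in the same way from Lemma 2.

In the integer case,
$$\tilde\Pr(X=u)-\tilde\Pr(X=u-1)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{i\omega})\chi(\omega)e^{-i\omega u}\,d\omega=o(1/\kappa),$$
by the same rescaling and $\int ye^{-y^2/2}dy=0$. The untilted ratio is therefore $e^{t_0}(1+o(\kappa^{-1/2}))$. $\blacksquare$

These estimates hold along every balanced sequence. Hence they hold uniformly over families that are uniformly balanced, such as those obtained by omitting one or two Bernoulli summands.

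### A.3 Step 1: the pair $(D,\kappa)$ is balanced

For convex $g$, we have $\mathbb Eg(D)\le\mathbb Eg(Y_\mu)$ (Ganesh et al., 2024, Theorem 1). Thus
$$W_k(\lambda)<W\le W_k(\mu)+1 .$$
Since $W_k'=-F_k$ and $F_k(\lambda+O(1))\ge\alpha_0/2$, it follows that $\mu\le\lambda+O(1)$.

*Central regime.* Here $\delta$ is bounded below, so Chebyshev's inequality gives $\kappa-\mu=O(\sigma)$. Hence $W\le(\kappa-\mu)_++\sigma=O(\sigma)$, and (2) gives $\sigma\ge c\sqrt\kappa$. The central limit theorem now yields
$$(\kappa-\mu)/\sigma\to z,\qquad W\sim\sigma\,(\varphi(z)+z\Phi(z)).$$
On the other hand, $W>\Psi_k(\alpha)\sim\sqrt\kappa\,(\varphi(z)+z\Phi(z))$ and $\sigma^2\le\mu\le(1+o(1))\kappa$. So $\sigma^2\sim\kappa$, $\Delta=o(\kappa)$ and $\mu=\lambda+o(\sqrt\kappa)$, as required.

*Tail regime.* Put $b=t\sqrt\kappa\to\infty$. By (4),
$$H:=\lambda(e^t-1)-\Lambda_D(t)=(\lambda-\mu)(e^t-1)+(\tfrac12+o(1))\Delta t^2,$$
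and the first term is at least $-O(t)$. The Chernoff bound and (2) give
$$h/t\sim\delta\le(1+o(1))\,h\sqrt{2\pi\kappa}\,e^{-H}.$$
So $H\le\ln b+O(1)$. This implies $\Delta=o(\kappa)$ and $\mu\sim\kappa$, so Lemma 2 applies. It improves the estimate to
$$\delta\le\sum_{j\ge0}\mathbb E\,T(D-\kappa-j)\le(1+o(1))\,e^{-H}h\sum_{j\ge0}e^{-tj}=(1+o(1))\,e^{-H}\delta .$$
Therefore $H\le o(1)$. It follows that $\Delta t^2\to0$ and $(\lambda-\mu)t\to0$, as required.

### A.4 Step 2: the demand is close to a lattice

For a random variable $X$, define the smoothed availability
$$\bar\alpha_X=\mathbb E\min(1,(\kappa-X)_+).$$
Let $Y'=\Delta+Y_{\sigma^2}$, which has the same mean and variance as $D$. We claim that
$$W=\mathbb E(\kappa-Y')_++o(1),\qquad\bar\alpha_D=\bar\alpha_{Y'}+o(h).\tag{7}$$

With $w=t+i\omega$, we have the inversion formula
$$\mathbb E(X-u)_+=\frac1{2\pi}\int\mathbb Ee^{w(X-u)}\,\frac{d\omega}{w^2}.$$
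The means of $D$ and $Y'$ agree. So the two errors in (7) are, up to constant factors, the integrals of
$$\mathcal E(\omega)=\mathbb Ee^{w(D-\kappa)}-\mathbb Ee^{w(Y'-\kappa)}$$
against $w^{-2}$ and $(e^w-1)w^{-2}$.

Each term of $\mathcal E$ has modulus at most $Ch\sqrt\kappa\,e^{-G(\omega)}$, where $G$ belongs to that variable tilted by $t$. In the tail regime this follows from Lemma 3. In the central regime it holds because $\Lambda(t)-t\kappa=O(1)$ and $h\sqrt\kappa\asymp1$.

By (4), $\Lambda_D(w)-\Lambda_{Y'}(w)=O(\Delta|w|^3)$. So for $|\omega|$ below a small constant,
$$|\mathcal E(\omega)|\le C\Delta|w|^3\,h\sqrt\kappa\,e^{-c\kappa\omega^2}.$$
This range contributes $O(\Delta ht)=o(1)$ to the first error and $O(\Delta ht^2)=o(h)$ to the second. By (5), the remaining range contributes $O(h)=o(1)$ to the first error. It contributes $o(h)$ to the second, because $|e^w-1|\le|e^{i\omega}-1|+Ct$ and $e^{i\omega}-1$ vanishes on $2\pi\mathbb Z$. This proves (7).

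Apply Lemma 1(a) at $u=\kappa-\Delta\le k+1$. By Lemma 1(b) and (2), $\Psi_{k+1}(\alpha)-\Psi_k(\alpha)=O(t)$. Hence
$$\Psi_{k+1}(\bar\alpha_D+o(h))\ge W-o(1)\ge\Psi_{k+1}(\alpha)-o(1).$$
By (3), $\alpha-\bar\alpha_D\le o(h)$. But $\alpha-\bar\alpha_D=\mathbb E[D-\kappa+1;\ \kappa-1<D<\kappa]$. Therefore
$$\Pr(\kappa-1+\varepsilon\le D<\kappa)=o(h)\qquad\text{for every fixed }\varepsilon>0.\tag{8}$$

By Lemma 3, the measures $\Pr(D-\kappa\in\cdot\,)/h$ have a subsequential vague limit $\nu$, and $T*\nu\equiv1$. Differentiating twice in the sense of distributions gives $\nu(\cdot+1)-2\nu+\nu(\cdot-1)=0$. For a bounded Borel set $I$, the sequence $(\nu(I+j))_{j\in\mathbb Z}$ is thus affine and nonnegative, so it is constant. Hence $\nu$ is $1$-periodic, with mass $1$ per period. By (8),
$$\nu\text{ is counting measure on }\mathbb Z.\tag{9}$$

Now tilt by $t_0$. By (9) and Lemma 3,
$$\tilde{\mathbb E}\big[T(D-\kappa)e^{2\pi i(D-\kappa)}\big]\sim1/\sqrt{2\pi\kappa}.$$
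Fourier inversion and (5), with $m(\omega)=\hat T(\omega-2\pi)$, bound its modulus by $(e^{-G(\omega_1)}+o(1))/\sqrt{2\pi\kappa}$. So $G(\omega_1)\to0$. With $\ell_1=2\pi/\omega_1\to1$, this gives
$$\sum_iv_i\operatorname{dist}(x_i,\ell_1\mathbb Z)^2\to0.\tag{10}$$

### A.5 Step 3: removing intermediate sizes

Fix a small $\eta\in(0,1/4)$, to be chosen at the end. Call $i$ *intermediate* if $\eta<x_i<1-\eta$. By (10),
$$\rho:=\sum_{i\text{ intermediate}}\min(p_i,1-p_i)\to0 .$$
Form $D'$ by fixing each intermediate $B_i$ at its likelier value. Then $D=D'+R$, where $R$ is independent of $D'$. If $Q$ counts the variables that take their less likely value, then $|R|\le Q$ and
$$\Pr(Q=1)=\rho+O(\rho^2),\qquad\mathbb E[(1+Q)e^Q;\ Q\ge2]=O(\rho^2).$$

The pair $(D',\kappa)$ is balanced. Also $\Pr(D'\in I)\le2\Pr(D\in I)$ for every $I$. So $D'$ satisfies (8), and hence (9). It inherits (10).

Let $\alpha'$ and $W'$ be the availability and waste of $D'$. The uniform bound in Lemma 3 gives
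$$|\Pr(D'+r<\kappa)-\alpha'|\le Ch(1+|r|)e^{|r|}\qquad\text{for all }r.\tag{11}$$
In particular, $\alpha'=\alpha+O(\rho h)$. Let $s\sim\alpha/h$ be a subgradient of $\Psi^*_\kappa$ at $\alpha'$, and put
$$L(X)=\mathbb E(\kappa-X)_+-s\Pr(X<\kappa).$$

Take $r\in[\eta,1-\eta]$. By (8) and (9), the law of $D'$ gives mass $o(h)$ to $[\kappa-r,\kappa)$ and mass $(1+o(1))h$ to $[\kappa,\kappa+r)$. So, uniformly in $r$,
$$L(D'+r)-L(D')=-r\alpha+o(1),\qquad L(D'-r)-L(D')=-(1-r)\alpha+o(1).$$
Average over $R$, using (11) when $Q\ge2$. This gives
$$L(D)-L(D')\le-(\eta\alpha-o(1))\rho+O(\rho^2)\le0 .$$
By convexity, $W'-\Psi^*_\kappa(\alpha')\ge W-\Psi^*_\kappa(\alpha)>0$.

We now rename $D'$ as $D$, and use $d,\mu,\Delta,W$ for the new instance. Its availability is $\alpha_D=\alpha+o(h)$. We keep the original $\alpha,\lambda,t_0,t,h$.

### A.6 Step 4: the exact comparison

Every remaining index is *small*, with $x_i\le\eta$, or *large*, with $x_i\ge1-\eta$. Let $\mathcal S$ and $\mathcal L$ be these two sets, and put
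$$M=\sum_{\mathcal L}B_i,\qquad\Pi=\sum_{\mathcal L}p_i^2,\qquad\ell=\frac{\sum_{\mathcal L}v_ix_i}{\sum_{\mathcal L}v_i}\le1 .$$
Let $z_i=\ell-x_i$ for large $i$ and $z_i=-x_i$ for small $i$. By (10) and $\operatorname{Var}D\sim\kappa$,
$$\ell\to1,\quad\sum_{\mathcal L}v_i\sim\kappa,\quad|z_i|\le\eta,\quad\sum_{\mathcal L}v_iz_i=0,\quad V:=\sum_iv_iz_i^2\to0.\tag{12}$$

For an integer $n$, write
$$\kappa-D=\ell J+Z,\qquad J=n-M,\qquad Z=\kappa-d-\ell n+\sum_iz_iB_i .$$
Tilt $D$ by $t_0$, and choose $n$ so that $\zeta:=\tilde{\mathbb E}Z$ satisfies $|\zeta|\le1/2$.

We check that $(M,n)$ is balanced. By (1), each of $\Pi$, $\sum_{\mathcal L}p_i(1-x_i)$ and $d+\sum_{\mathcal S}p_ix_i$ is $O(\Delta)$. So $\Delta_M=\Pi=o(t^{-2})$ and $\mathbb EM=\lambda+o(t^{-2})$. Next, $\tilde p_i=p_ie^{t_0}(1+O(t(1-x_i)+tp_i))$ and $\tilde{\mathbb E}D=\kappa+o(t^{-1})$. Hence
$$n=\tilde{\mathbb E}M+o(t^{-1})=e^{t_0}\,\mathbb EM+o(t^{-1}).$$
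This gives the other two conditions. Thus (6) applies to $M$ near $n$, uniformly also when one or two summands are omitted.

Write $\mathbb E_0$ for expectation given $J=0$, and put
$$A=\mathbb E_0|Z|,\qquad\alpha_M=\Pr(M<n).$$
We will show that the instance loses at least $cA+ct\Pi$ relative to $\Psi^*_\kappa$.

**(a) Large values of the residual.** Split the indices into two groups so that each contains large indices with $\sum\tilde v_i\ge\kappa/3$. Write $Z=\zeta+Z_1+Z_2$, where $Z_1$ and $Z_2$ are the contributions of the groups, centered under the tilt. Given either group, the tilted probability of any value of $J$ is $O(\kappa^{-1/2})$.

Let $V_1\le2V$ be the tilted variance of $Z_1$. For $|y|\le7$,
$$\ln\tilde{\mathbb E}e^{yZ_1}=y^2V_1/2+y^3\,\tilde{\mathbb E}Z_1^3/6+O(\eta^2V),\qquad|\tilde{\mathbb E}Z_1^3|\le\eta V_1 .$$
So $\tilde{\mathbb E}\cosh7Z_1=1+49V_1/2+O(\eta^2V+V^2)$. We also have
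$$y^2e^{6|y|}\le C(\cosh7y-1),\qquad y^4e^{6|y|}\le C(\cosh7y-1-49y^2/2).$$
Hence $\tilde{\mathbb E}Z_1^2e^{6|Z_1|}=O(V)$ and $\tilde{\mathbb E}Z_1^4e^{6|Z_1|}=O(\eta^2V+V^2)$. The same bounds hold for $Z_2$.

The original law has density at most $Ch\sqrt\kappa\,e^{|t_0|(|J|+|Z|)}$ with respect to the tilted law. Use $|Z-\zeta|\le2\max(|Z_1|,|Z_2|)$ and $|Z|\le3\max(|\zeta|,|Z_1|,|Z_2|)$ to obtain
$$\mathbb E_0(Z-\zeta)^2\le CV,\qquad\mathbb E[Z^4e^{|Z|};\ J=j]\le Che^{|t_0j|}(\zeta^4+V^2+\eta^2V).\tag{13}$$
Given $J=0$, which has probability $(1+o(1))h$, the variable $D-\kappa=-Z$ thus concentrates at $-\zeta$. By (9), $\zeta\to0$.

We also need a lower bound on the conditional variance. For distinct large $i,j$, let $m_r=\Pr(M-B_i-B_j=r)$. The generating polynomial of $(m_r)$ has only real roots. By Newton's inequalities, $(r!\,m_r)$ is log-concave, so $m_{n-1}^2-m_nm_{n-2}\ge m_{n-1}^2/n$. By (6),
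$$-\operatorname{Cov}(B_i,B_j\mid M=n)=v_iv_j\,\frac{m_{n-1}^2-m_nm_{n-2}}{\Pr(M=n)^2}\ge(1-o(1))\frac{v_iv_j}{n}.$$
The sum of the large $B_i$ is fixed by the conditioning. Therefore, by (12),
$$\operatorname{Var}\Big(\sum_{\mathcal L}z_iB_i\Bigm|M=n\Big)=-\sum_{i<j}(z_i-z_j)^2\operatorname{Cov}(B_i,B_j\mid M=n)\ge(1-o(1))\sum_{\mathcal L}v_iz_i^2 .$$
The small demands are independent of the large ones. So $\mathbb E_0Z^2\ge(1-o(1))V$, and the first bound in (13) gives $\zeta^2\le C\,\mathbb E_0Z^2$.

Since $\zeta\to0$ and $V\to0$, eventually $\zeta^4+V^2+\eta^2V\le C\eta^2\,\mathbb E_0Z^2$. Also $\mathbb E_0Z^2\le A+\mathbb E_0Z^4$. For small $\eta$, (13) therefore gives $\mathbb E_0Z^2\le2A$ and
$$\mathbb E[Z^4e^{|Z|};\ J=j]\le C\eta^2Ah\,e^{|t_0j|}.$$
Let $\mathcal B$ be the event that $J\ne0$ and $|Z|\ge\ell|J|$. On $\mathcal B$ we have $1+|Z|\le CZ^4e^{|Z|-\ell|J|}$. Summing over $j$ gives
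$$\mathbb E[1+|Z|;\ \mathcal B]\le C\eta^2Ah,\qquad\mathbb E_0Z^4\le C\eta^2A.\tag{14}$$
The events $\{D<\kappa\}$ and $\{M<n\}$ agree outside $\mathcal B\cup\{J=0\}$, and $A\to0$. So $\alpha_M=\alpha+O(h)$.

**(b) Means of the residual.** For large $i$, let $m^{(i)}_r=\Pr(M-B_i=r)$. By (6),
$$m^{(i)}_r=\Pr(M=r)+O(p_ith)\qquad\text{for }r\in\{n-1,n\}.$$
Direct calculation gives
$$\mathbb E_0B_i-p_i=v_i\,\frac{m^{(i)}_{n-1}-m^{(i)}_n}{\Pr(M=n)},\qquad\operatorname{Cov}(B_i,\mathbf 1\{J>0\})=-v_im^{(i)}_{n-1}.$$
Multiply by $z_i$ and sum over $\mathcal L$. The main terms cancel because $\sum_{\mathcal L}v_iz_i=0$. Hence
$$\mathbb EZ=\mathbb E_0Z+O(\eta t\Pi),\qquad\mathbb E[Z;\ J>0]=\alpha_M\,\mathbb E_0Z+O(\eta t\Pi).\tag{15}$$
The same cancellation gives $\sum_{\mathcal L}z_ip_i=\sum_{\mathcal L}z_ip_i^2\le\eta\Pi$. Since $d\ge0$ and $z_i\le0$ on $\mathcal S$, the definition of $Z$ yields
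$$\ell n\le\kappa-\mathbb EZ+\eta\Pi\le\kappa+A+C\eta\Pi.\tag{16}$$

**(c) The count compared with Poisson demand.** Replace the large $B_i$ one at a time by Poisson variables with the same means. For $B_i$, follow the path $\mathrm{Bernoulli}(p_i-y)+Y_y$ with $0\le y\le p_i$. Let $X$ be the sum of $Y_y$ and the other current summands. For a bounded function $g$, the expectation of $g$ at the whole sum has derivative
$$(p_i-y)\,\mathbb E[g(X+2)-2g(X+1)+g(X)].$$
All the pairs $(X,n)$ are uniformly balanced, so (6) evaluates the last expectation.

- For $g(x)=(n-x)_+$, it equals $\Pr(X=n-1)\sim h$.
- For $g(x)=\mathbf 1\{x<n\}$, it equals $\Pr(X=n-1)-\Pr(X=n-2)=-h(t_0+o(t))$.

Let $\alpha_P$ be the availability of the final Poisson variable at supply $n$. Integrating gives
$$\Psi_n(\alpha_P)-\mathbb EJ_+=\tfrac12\Pi h(1+o(1)),\qquad\alpha_M-\alpha_P=\tfrac12\Pi h(t_0+o(t)).$$
In particular $\alpha_P=\alpha+o(1)$. Lemma 1(a) and (6) then give $\Psi_n'(\alpha_P)\sim\alpha/h$. By convexity and (2),
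$$\Psi_n(\alpha_M)-\mathbb EJ_+\ge\tfrac12\Pi\,(h+\alpha t_0+o(t))\ge ct\Pi.\tag{17}$$

Next, we have
$$\min(\ell,\kappa/n)\,\Psi_n(\alpha_M)\le\Psi^*_\kappa(\alpha_M).$$
For $n\le k$, this holds because $\ell\le1$ and $\Psi_n\le\Psi_k$. For $n\ge k+1$, it holds because Lemma 1(b) shows that $\Psi_j(\alpha_M)/j$ decreases on $k+1\le j\le n$. These two cases are the source of the two extremal families.

By (2), $\Psi_n(\alpha_M)/n=O(t)$. Combining the last display with (16) and (17) gives
$$\ell\,\mathbb EJ_+\le\Psi^*_\kappa(\alpha_M)-(c-C\eta)\,t\Pi+CtA.\tag{18}$$

**(d) Conclusion.** Now let $s\sim\alpha/h$ be a subgradient of $\Psi^*_\kappa$ at $\alpha_M$, and put $g(y)=(y-s)\mathbf 1\{y>0\}$. Then
$$W-s\alpha_D=\mathbb Eg(\ell J+Z),\qquad\ell\,\mathbb EJ_+-s\alpha_M=\mathbb Eg(\ell J).$$
Checking the cases $J>0$, $J=0$ and $J<0$ gives the pointwise bound
$$g(\ell J+Z)-g(\ell J)\le Z\,\mathbf 1\{J>0\}+g(Z)\,\mathbf 1\{J=0\}+(s+|Z|)\,\mathbf 1_{\mathcal B}.$$
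By (14) and (15), the right side has expectation at most
$$\mathbb E_0\big[\alpha_MZ+\Pr(J=0)\,g(Z)\big]+C\eta t\Pi+C\eta^2A .$$

We have $\alpha_M=\alpha+o(1)$, $\Pr(J=0)=o(1)$ and $s\Pr(J=0)=\alpha+o(1)$. So the expression in brackets is at most $-\alpha_0|Z|/2$ when $Z\le1/2$. When $Z>1/2$, it is at most $-\alpha_0|Z|/2+CZ^4$. By (14),
$$\mathbb Eg(\ell J+Z)-\mathbb Eg(\ell J)\le-(\alpha_0/2-C\eta^2)A+C\eta t\Pi .$$

Add (18), and use $\Psi^*_\kappa(\alpha_D)\ge\Psi^*_\kappa(\alpha_M)+s(\alpha_D-\alpha_M)$. The result is
$$W-\Psi^*_\kappa(\alpha_D)\le-(\alpha_0/2-C\eta^2-Ct)\,A-(c-C\eta)\,t\Pi .$$
The constants do not depend on $\eta$, and $t\to0$. For a sufficiently small fixed $\eta$, the right side is eventually at most zero. This contradicts Step 3 and proves Theorem 2. $\blacksquare$

## B Proof of Theorem 4

Put $\theta=1/10$, $n=k+1\ge2$ and $\delta=1-\alpha$. It suffices to prove the conclusion eventually along any sequence with $\ln(1/\delta)/\kappa\to\infty$. Along such a sequence, $n\delta\to0$.

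For fixed $r_0>0$, a Poisson variable with mean $r_0n$ is at least $n$ with probability $e^{-O(n)}$, which eventually exceeds $\delta$. So every Poisson mean chosen below is $o(n)$. Each corresponding tail probability is then asymptotic to its first term.

Let $D=Y_u+\theta B$, where $B$ is an independent Bernoulli variable with mean $10u/n$. Then
$$\Pr(D\ge\kappa)=\Pr(Y_u\ge n)+\frac{10u}{n}f_k(u)=\Pr(Y_u\ge n)+10f_n(u).$$
Choose $u$ by continuity so that this equals $\delta$. Then $r:=u/n\to0$ and $\delta\sim11f_n(u)$. The absolute throughput $\kappa\tau$ of $D$ is at most $\mathbb ED=u(1+1/n)$. We show that both earlier examples have larger absolute throughput.

*Scaled Poisson demand.* Its parameter $\lambda$ satisfies $\Pr(Y_\lambda\ge n)=\delta$. So $\lambda>u$ and $f_n(\lambda)\sim11f_n(u)$, which gives $(\lambda/u)^n\ge11-o(1)$. Its absolute throughput is at least
$$\frac\kappa n\,\mathbb E[Y_\lambda;\ Y_\lambda\le n]=\frac\kappa n\,\lambda(1-\delta).$$
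Since $(\kappa/n)^n=(1-0.9/n)^n\ge0.55^2$,
$$\left(\frac{(\kappa/n)\,\lambda(1-\delta)}{u(1+1/n)}\right)^n\ge\frac{11\cdot0.55^2}{e}-o(1)>1 .$$

*Shifted Poisson demand.* Its parameter $\lambda$ satisfies $\Pr(Y_\lambda\ge k)=\delta$, so $f_k(\lambda)\sim11rf_k(u)$. If $\lambda<u$, then
$$r\le\frac{f_k(\lambda)}{f_k(u)}\le e^{-(u-\lambda)(k/u-1)},$$
and hence $u-\lambda=O(r\ln(1/r))=o(1)$. In either case, its absolute throughput is at least
$$\theta+\lambda(1-\delta)\ge\theta+u-o(1)>u+r=u(1+1/n).$$

Thus $D$ has availability $\alpha$ and waste strictly greater than $\Psi^*_\kappa(\alpha)$. The strict inequality persists for a sufficiently fine binomial approximation. $\blacksquare$
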